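# NISQ Equals Logarithmic-Depth Hybrid Quantum Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cotler, Huang and Li introduced the class $\mathsf{NISQ}$. It models a classical computer that controls a quantum device with constant noise, no fresh qubits and no intermediate measurements. We determine this class exactly, without oracles or assumptions:
$$\mathsf{NISQ}=\mathsf{BPP}^{\mathsf{QNC}^1}.$$
The main step is a theorem about noiseless circuits. Up to a classically computable Pauli operator, every depth-$D$ Clifford+Toffoli circuit on $N$ qubits can be carried out with constant-size ancilla states, one Clifford circuit, one layer of CCZ gates and non-adaptive measurements, on $N2^{O(D)}$ qubits. The best previous flattening, which also removes the Pauli operator, needs $\mathrm{poly}(N)2^{O(D^2)}$ qubits. We extend the result to arbitrary gates and combine it with a recent fault-tolerance theorem of Anshu, Chen, Liu, Nguyen and Pattison for constant-depth circuits with fanout.

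## 1 Introduction

A quantum device that suffers constant depolarizing noise and cannot reset its qubits loses information at a fixed rate. On $W$ qubits, its output is nearly uniform after $O(\log W)$ layers [1]. Chen, Cotler, Huang and Li [2] defined $\mathsf{NISQ}$ as the class of problems that a polynomial-time classical computer can solve by running such a device repeatedly. They separated it from $\mathsf{BPP}$ and from $\mathsf{BQP}$ relative to oracles, and asked what can be said without oracles.

The loss of information gives an upper bound, $\mathsf{NISQ}\subseteq\mathsf{BPP}^{\mathsf{QNC}^1}$. Here the right side is classical computation with access to *noiseless* circuits of logarithmic depth. Aharonov, Ben-Or, Impagliazzo and Nisan [1] showed in 1996 that noisy circuits of quasipolynomial size can simulate logarithmic depth. At polynomial size, Anshu, Chen, Liu, Nguyen and Pattison [3] recently simulated constant-depth circuits with unbounded fanout, which places factoring in $\mathsf{NISQ}$. For general circuits their methods reach depth $\log n/\mathrm{polyloglog}\,n$. This leaves open whether noise does anything to the class beyond limiting the depth. We show that it does not.

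**The depth barrier.** The known way to supply a fresh qubit at time $t$ is to distill it from $2^{\Theta(t)}$ qubits prepared at time zero [1]. Hence, if fault tolerance multiplies a logarithmic depth by any growing factor, the width becomes superpolynomial. The scheme of [3] pays such a factor for each non-Clifford layer, where a logical measurement has to be decoded before the computation can continue. We avoid this cost by removing all but a constant number of non-Clifford layers before encoding anything.

## 2 Main Results

Section 2.1 states the characterization. Sections 2.2 and 2.3 state the two new results behind it. Definitions and proofs are in the appendices.

### 2.1 A characterization of NISQ

**Theorem 1.** $\mathsf{NISQ}=\mathsf{BPP}^{\mathsf{QNC}^1}$. Moreover, there is a constant $\lambda_0>0$ such that every fixed rational noise rate $\lambda\in(0,\lambda_0]$ gives the whole class.

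The new inclusion follows from a statement about sampling, which holds at every depth.

**Theorem 2.** Let $\lambda\le\lambda_0$, let $0<\varepsilon<1/2$, and let $U$ be a depth-$D$ circuit of arbitrary two-qubit gates on $N$ qubits. In time $\mathrm{poly}(N,2^D,1/\varepsilon)$, a classical computer can sample within total variation distance $\varepsilon$ of the output distribution of $U$, using one run of a $\lambda$-noisy circuit of depth $O(D+\log(N/\varepsilon))$.

Theorem 1 has several consequences.

1. Below $\lambda_0$, the class does not depend on the noise rate.
2. A logarithmic-depth device gains no power if its noise is removed and it is given resets and intermediate measurements, since the result is still a $\mathsf{QNC}^1$ device.
3. Whether $\mathsf{NISQ}\ne\mathsf{BQP}$ is a question about depth alone. It is equivalent to $\mathsf{BPP}^{\mathsf{QNC}^1}\neq\mathsf{BQP}$.

The equality does not relativize: [2] gives an oracle relative to which $\mathsf{NISQ}$ does not even contain $\mathsf{BPP}^{\mathsf{QNC}^0}$.

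### 2.2 Flattening at singly exponential cost

Let $\mathcal G=\{H,X,Z,\mathrm{CZ},\mathrm{CCZ}\}$. The CNOT, Toffoli and controlled-swap gates have constant depth over $\mathcal G$.

**Theorem 3 (Flattening).** Given a depth-$D$ circuit $U$ over $\mathcal G$ on $N$ qubits, one can construct in time $\mathrm{poly}(N,2^D)$ a procedure with $N2^{O(D)}$ qubits and gates, of the following form:

1. Adjoin to the input $|\psi\rangle$ a tensor product of constant-size ancilla states.
2. Apply a Clifford circuit.
3. Apply one layer of CCZ gates on disjoint triples.
4. Measure all but $N$ qubits, each in the $X$ or $Z$ basis, with all bases fixed in advance.

The remaining qubits are exactly in the state $Z^bX^aU|\psi\rangle$. The strings $a,b$ can be computed from the outcomes in time $\mathrm{poly}(N,2^D)$.

The same holds for Clifford+$T$ circuits (Remark C.5). By gate teleportation, the procedure runs in constant depth with one round of parity feedforward, or in constant depth with fanout gates.

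The proof appends one layer at a time. It maintains a cubic phase polynomial and a list of *keys*, which are the functions giving $a,b$ in terms of the outcomes. A new non-Clifford layer needs corrections that depend on the keys. We move these corrections to before the measurements by a substitution in the phase polynomial, and then bring its degree back to three with a catalyst.

The size bound comes from treating the two objects differently. The phase polynomial is always expanded into monomials. The keys, whose degree may be exponential, are never expanded. They are kept as branching programs that read each outcome only once. As a result, each substitution replaces a variable by a bounded number of terms, and each layer multiplies the size by a constant.

### 2.3 Arbitrary gates

Compiling each gate into a finite gate set separately would multiply the depth by a growing factor. The next result makes the cost of precision additive. Write $|{+i}\rangle=(|0\rangle+i|1\rangle)/\sqrt2$.

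**Theorem 4.** Let $U$ and $\varepsilon$ be as in Theorem 2. In time $\mathrm{poly}(N,D,\log(1/\varepsilon))$ one can construct a circuit over $\mathcal G$ of depth $O(D+\log(N/\varepsilon))$, with each qubit initialized to $|0\rangle$ or $|{+i}\rangle$, that leaves $N$ designated qubits within trace distance $\varepsilon$ of $U|0^N\rangle$.

## 3 Related Work

**Noisy circuits without fresh qubits.** The upper bound in Theorem 1 is essentially due to [1]. All the fault tolerance in this paper comes from [3], which we use as a black box. Further oracle results on noisy computation appear in [4, 5]. As in [2], we allow gates between arbitrary pairs of qubits. For classical simulation of geometrically local noisy circuits, see [6].

**Flattening circuits.** Nehoran, Slote and Yuen [7] implement every unitary in constant depth with fanout and exponential width. Cao [8] obtains polynomial width for one-dimensional circuits of logarithmic depth. The collapse of the magic hierarchy in [9] uses width $n^{2^{O(d)}}$ for $T$-depth $d$.

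The closest work is that of Folkertsma and Speelman [10], who flatten depth-$D$ Clifford+$T$ circuits at width $\mathrm{poly}(N)2^{O(D^2)}$. Their implementation is a clean unitary, while ours leaves a Pauli operator to be computed classically. We use three ideas from their work:

- moving linear feedforward backwards through a Hadamard layer;
- splitting a monomial into parities that act on a catalyst;
- preparing the new resources on fresh qubits.

They merge blocks in pairs, with a polynomial blowup at each pass. What is new here is an invariant under which a layer costs only a constant factor.

**Tracking Pauli keys.** Speelman [11] controlled the complexity of Pauli keys in non-local computation using the garden-hose model. Our Lemma B.1 is an algebraic counterpart of his correction gadget. His protocols measure adaptively, so they do not by themselves reduce depth.

**Rotations.** Theorem 4 uses the programmable ancilla rotations of Jones et al. [12] and oblivious amplitude amplification [13]. We run the rotations asynchronously, so that their random delays add along paths instead of stalling whole layers. Gate-by-gate compilation [14] gives depth $O(D\log\log n)$ at inverse-polynomial error.

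## 4 Outlook

Our keys are polynomial-size branching programs when $D=O(\log N)$, and we do not know how to evaluate them in constant quantum depth. So we do not obtain $\mathsf{QNC}^1\subseteq\mathsf{QNC}^0_f$, where $\mathsf{QNC}^0_f$ denotes constant depth with fanout. The conjecture of Grier and Schaeffer [15] that $\mathsf{NC}^1\not\subseteq\mathsf{QNC}^0_f$ is unaffected.

The base of the exponential in Theorem 3 is very large, and the results say nothing about devices of practical size. It would be useful to reduce it, and to determine what happens at noise rates above $\lambda_0$. Finally, any hardness assumption that separates $\mathsf{BQP}$ from logarithmic-depth hybrid computation now separates it from $\mathsf{NISQ}$, and conversely. Finding a standard assumption of this kind is a natural next step.

## Appendix A: The Model

### A.1 Definitions

We follow [2]. A *layer* consists of two-qubit unitaries on disjoint pairs of qubits. A *$\lambda$-noisy circuit* starts from $|0^N\rangle$, applies a sequence of layers, and measures every qubit in the computational basis. Each qubit passes through the channel $\rho\mapsto(1-\lambda)\rho+\lambda I/2$ at the start and after each layer.

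A *$\mathsf{NISQ}_\lambda$ algorithm* is a probabilistic classical algorithm that may adaptively request samples from $\lambda$-noisy circuits, each at a cost equal to the circuit's size. The class $\mathsf{NISQ}$ contains the languages that such algorithms decide with bounded error in polynomial time, for some constant $\lambda>0$. The class $\mathsf{BPP}^{\mathsf{QNC}^1}$ is defined in the same way, with $\lambda=0$ and circuits of depth $O(\log n)$ on inputs of length $n$.

To exclude uncomputable constants, we take $\lambda$ to be rational and the entries of gates to be computable to $k$ bits in time polynomial in $k$.

### A.2 Two known results

**Lemma A.1** ([1]; also proved in [2]). The state $\rho$ produced by a $\lambda$-noisy depth-$T$ circuit on $N$ qubits satisfies $N-S(\rho)\le(1-\lambda)^TN$, where $S$ is the von Neumann entropy.

A *fanout gate* is a CNOT with one control and any number of targets. We need the following special case of the main theorem of [3]. Its error bound is the inverse-polynomial logical error of their construction.

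**Theorem A.2** ([3, Theorem 1.1]). There is a constant $\lambda_0>0$ with the following property. Given a constant-depth circuit of one- and two-qubit Clifford gates, CCZ gates and fanout gates on $n$ qubits, one can construct in polynomial time a circuit of depth $O(\log n)$ on $\mathrm{poly}(n)$ qubits, together with a polynomial-time classical decoder. When this circuit is run as a $\lambda$-noisy circuit with $\lambda\le\lambda_0$, its decoded output is within total variation distance $1/n$ of the output of the given circuit.

## Appendix B: Preliminaries

All variables are bits and all polynomials are over $\mathbb F_2$. A polynomial $f$ is stored as a list of $|f|$ monomials. Constant terms in phases are dropped. In Appendices B and C, $O(\cdot)$ hides only absolute constants.

### B.1 Branching programs

A *program* is a directed acyclic multigraph with two distinct special vertices: a source $s$ with no incoming edges and a sink $t$ with no outgoing edges. Each edge $e$ has a label $\ell_e$, which is a variable or the constant $1$. Let $[v,v']$ be the sum over all paths from $v$ to $v'$ of the product of the labels, with $[v,v]=1$. The program computes $[s,t]$. Its size is its number of vertices plus edges.

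A program can be evaluated in polynomial time by processing the vertices in topological order. Two programs are added by identifying their sources and identifying their sinks. They are multiplied by joining them in series. In particular, a quadratic polynomial is computed by a program with one path of length at most two per monomial.

Let $K$ be a program whose set of inner vertices is $V$, and let $x',x''$ be bits. Introduce variables $f_v,g_v$ for $v\in V$, put $f_s=x'$ and $g_t=x''$, and define
$$r_K=\sum_{v\in V}f_vg_v+\sum_{e:\,v\to v'}\ell_e\,f_v\,g_{v'}.$$

**Lemma B.1.** For all $\alpha,\beta\in\mathbb F_2^V$,
$$\sum_{f,g\in\mathbb F_2^V}(-1)^{r_K+\alpha\cdot g+\beta\cdot f}=\pm2^{|V|}(-1)^{[s,t]\,x'x''+Px'+Qx''},$$
where $P=\sum_{v\in V}[s,v]\beta_v$ and $Q=\sum_{v\in V}\alpha_v[v,t]$. The sign does not depend on $x'$ or $x''$.

*Proof.* Summing over $g$ gives the factor $2^{|V|}$ and imposes $f_v=\alpha_v+\sum_{e:v'\to v}\ell_ef_{v'}$ for every $v\in V$. Since the graph is acyclic, the unique solution is
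$$f_v=[s,v]x'+\sum_{v'\in V}\alpha_{v'}[v',v].$$
The remaining exponent is $x''\sum_{e:v\to t}\ell_ef_v+\beta\cdot f$. Substituting the solution gives
$$[s,t]x'x''+Qx''+Px'+\sum_{v,v'\in V}\alpha_{v'}[v',v]\beta_v.\qquad\square$$

### B.2 A catalyst

For a vector $\chi$ on $L$ qubits, write $\hat\chi=H^{\otimes L}\chi$. The next lemma is a version of the catalyst of [10]. We prove it in Appendix F.1.

**Lemma B.2.** There are a constant $L$, quadratic polynomials $q=(q_1,\dots,q_6)$ on $\mathbb F_2^L$, and an $L$-qubit state $\chi$ that can be prepared exactly over $\mathcal G$, such that for all $h\in\mathbb F_2^6$ and $\eta\in\mathbb F_2^L$,
$$2^{-L/2}\sum_c\chi(c)(-1)^{h\cdot q(c)+\eta\cdot c}=\hat\chi(\eta)\,(-1)^{h_1\cdots h_6+h\cdot q(\eta)}.$$

Now let $f(\xi)$ be a polynomial of degree at most six. Write each of its monomials $M$ as a product of exactly six variables, repeating variables if necessary. Give $M$ its own block $c_M\in\mathbb F_2^L$, and let $c=(c_M)_M$. For each variable $\xi_i$, define
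$$\Delta_{\xi_i}(c)=\sum_{(M,k):\ \text{factor }k\text{ of }M\text{ is }\xi_i}q_k(c_M).$$
Write $\chi(c)=\prod_M\chi(c_M)$, and likewise for $\hat\chi$. Multiplying the identity of Lemma B.2 over all $M$ gives
$$2^{-L|f|/2}\sum_c\chi(c)(-1)^{\xi\cdot\Delta(c)+\eta\cdot c}=\hat\chi(\eta)\,(-1)^{f(\xi)+\xi\cdot\Delta(\eta)}.\tag{1}$$
We call $\Delta$ the *splitting* of $f$. Two properties are immediate from the definition.

- **(S1)** Each $\Delta_{\xi_i}$ is quadratic. It has $O(k)$ monomials if $\xi_i$ occurs in $k$ monomials of $f$.
- **(S2)** Together, the polynomials $\Delta_{\xi_i}$ have $O(|f|)$ monomials, and each bit of $c$ occurs in $O(1)$ of these monomials.

We also use the state $\Gamma=\sum_c\chi(c)|c\rangle|q(c)\rangle$ on $L+6$ qubits. Its last six qubits are called *ports*.

### B.3 Patterns and keys

**Definition B.3 (Pattern).** A *pattern* $\mathcal P$ has three sets of qubits: *records* $m$, *work qubits* $w$ and *outputs* $x$. On input $\psi$ it does the following.

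1. It adjoins copies of $|0\rangle$, $\chi$ and $\Gamma$ and applies a Clifford circuit, producing amplitudes $\Phi(m,w,x)$.
2. It applies the phase $(-1)^{p(m,w,x)}$, for a polynomial $p$.
3. It measures the records in the $Z$ basis, with outcome $m$, and the work qubits in the $X$ basis, with outcome $y$.

The unnormalized state left on the outputs is
$$\Psi_{m,y}(x)=2^{-n_w/2}\sum_w\Phi(m,w,x)(-1)^{p(m,w,x)+y\cdot w},\tag{2}$$
where $n_w$ is the number of work qubits. The *degree* of $\mathcal P$ is the degree of $p$. Its *size* $|\mathcal P|$ is its total number of qubits, Clifford gates and monomials.

We write $A\propto B$ if $A=\gamma B$ for a scalar $\gamma$, possibly zero, that may depend on the outcomes but not on $x$ or $\psi$.

**Definition B.4 (Implementation).** An *implementation* of a unitary $U$ is a pattern together with programs $a_i(y),b_i(y)$ for each output qubit $i$, called *keys*, such that
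$$\Psi_{m,y}(x)\propto(-1)^{b(y)\cdot x}\,(U\psi)(x+a(y)).\tag{3}$$
Its *size* is the size of the pattern plus the sizes of all keys. Its *multiplicity* is the largest number of edges, over all keys together, that are labelled by the same variable $y_i$. It is *normal* if it has degree at most three and multiplicity at most one.

Three operations on patterns can be read off from (2):

- Adding a polynomial $G(x)$ to $p$ multiplies $\Psi$ by $(-1)^{G(x)}$.
- Adding an output qubit in the state $|+\rangle$ tensors $\Psi$ with $|+\rangle$.
- Declaring an output $x_i$ to be a work qubit, with outcome $y_*$, replaces $\Psi$ by $2^{-1/2}\sum_{x_i}(-1)^{y_*x_i}\Psi$.

## Appendix C: Flattening

### C.1 Three rewriting rules

The first rule applies a phase that depends on measurement outcomes, without waiting for the measurements.

**Lemma C.1 (Feedforward).** Let $\mathcal P$ be a pattern of degree at most three. Let $r(y,x)$ be a polynomial of degree at most three in which each $y_i$ occurs in at most one monomial, and let $(\Delta_y,\Delta_x)$ be its splitting. There is a pattern $\mathcal P'$ of degree at most six and size $O(|\mathcal P|+|r|)$, with additional records $m'$ and additional work outcomes $\eta$, such that
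$$\Psi'_{(m,m'),(y,\eta)}(x)\propto(-1)^{r(y,x)+x\cdot\Delta_x(\eta)}\,\Psi_{m,y}(x).$$

*Proof.* For each monomial $M$ of $r$, adjoin a copy of $\Gamma$. Its first $L$ qubits $c_M$ are new work qubits. Extend the Clifford circuit as follows. Whenever factor $k$ of $M$ is $y_i$, apply a CNOT from port $k$ of this copy to $w_i$. Then apply $H$ to every port, and declare the ports to be records $m'_M$. The new amplitudes are
$$\Phi'\propto\Phi\big(m,w+\Delta_y(c),x\big)\,\chi(c)\,(-1)^{\sum_Mm'_M\cdot q(c_M)}.$$
Take the new phase polynomial to be
$$p'=p\big(m,w+\Delta_y(c),x\big)+x\cdot\Delta_x(c)+\sum_Mm'_M\cdot q(c_M).$$
In (2), the two signs involving $m'$ cancel. After the change of variables $w\mapsto w+\Delta_y(c)$, the sum factors as
$$\Psi'\propto\Psi_{m,y}(x)\sum_c\chi(c)(-1)^{y\cdot\Delta_y(c)+x\cdot\Delta_x(c)+\eta\cdot c}.$$
Equation (1) for $r$ now gives the claimed formula, because $\hat\chi(\eta)(-1)^{y\cdot\Delta_y(\eta)}$ depends only on outcomes.

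By (S1) and the hypothesis on $r$, each $\Delta_{y_i}$ has $O(1)$ monomials of degree at most two. So each monomial of $p$ expands into $O(1)$ monomials of degree at most six. All other additions have total size $O(|r|)$. $\square$

The second rule restores the degree.

**Lemma C.2 (Degree reduction).** Let $R\ge1$. An implementation of $U$ with degree at most six, size $\sigma$ and multiplicity at most $R$ can be converted into one with degree at most three, size $O(R\sigma)$ and multiplicity $O(R)$.

*Proof.* Let $(\Delta_m,\Delta_w,\Delta_x)$ be the splitting of $p$. For each monomial $M$ of $p$, adjoin a copy of $\chi$ on new work qubits $c_M$, with outcomes $\eta_M$. Replace $p$ by
$$p'=m\cdot\Delta_m(c)+w\cdot\Delta_w(c)+x\cdot\Delta_x(c),$$
which is cubic and has $O(|p|)$ monomials. Summing over $c$ in (2) by means of (1) gives
$$\Psi'_{m,(y,\eta)}(x)\propto(-1)^{x\cdot\Delta_x(\eta)}\,\Psi_{m,\,y+\Delta_w(\eta)}(x).\tag{4}$$
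Hence (3) holds with the keys
$$a'=a\big(y+\Delta_w(\eta)\big),\qquad b'=b\big(y+\Delta_w(\eta)\big)+\Delta_x(\eta).$$

To obtain programs for these keys, place a program for $\Delta_{w_i}(\eta)$ in parallel with every edge labelled $y_i$, and add a program for $\Delta_{x_j}(\eta)$ to $b_j$. Each polynomial of the splitting is used at most $R$ times. By (S2), the keys grow by $O(R|p|)$, and each bit of $\eta$ labels $O(R)$ edges. $\square$

A single $\Delta_{w_i}$ may have very many terms. This is harmless because products inside the keys are never expanded.

The third rule restores the multiplicity.

**Lemma C.3 (Reading once).** Let $R\ge1$. An implementation of $U$ with degree at most three, size $\sigma$ and multiplicity at most $R$ can be converted into a normal one of size $O(R^3\sigma)$.

*Proof.* For each edge $e$ of a key that is labelled by a variable, add a work qubit $u_e$ in the state $|+\rangle$, with outcome $\eta_e$. If the label is $y_i$, append a CNOT from $u_e$ to $w_i$ to the Clifford circuit. Put $(\Lambda u)_i=\sum_{e:\,\ell_e=y_i}u_e$. The new amplitudes are proportional to $\Phi(m,w+\Lambda u,x)$.

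Take $p'=p(m,w+\Lambda u,x)$. This polynomial is cubic and has at most $(R+1)^3|p|$ monomials. Changing variables $w\mapsto w+\Lambda u$ in (2) gives
$$\Psi'_{m,(y,\eta)}(x)\propto\Psi_{m,y}(x)\sum_u(-1)^{y\cdot\Lambda u+\eta\cdot u}.$$
The last sum vanishes unless $\eta_e=y_i$ for every edge $e$ labelled $y_i$. So (3) remains true when each such edge is relabelled by its own variable $\eta_e$. $\square$

### C.2 Adding one layer

At the cost of doubling the depth, we may assume that each layer consists either of $X$ and $H$ gates or of diagonal gates.

**Lemma C.4.** If $U$ has a normal implementation of size $\sigma$ and $W$ is such a layer, then $WU$ has a normal implementation of size $O(\sigma)$.

*Proof.* By Lemmas C.2 and C.3, it suffices to construct an implementation of $WU$ with degree at most six, size $O(\sigma)$ and multiplicity $O(1)$. Write $\varphi=U\psi$.

*Case 1: $X$ and $H$ gates.* For an $X$ gate on qubit $i$, add $1$ to $a_i$.

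For an $H$ gate on qubit $i$, add a new output $x_*$ in the state $|+\rangle$ and add $x_ix_*$ to $p$. Then declare $x_i$ to be a work qubit, with outcome $y_*$. Suppressing the other coordinates, we have
$$\sum_{x_i}(-1)^{x_i(x_*+y_*+b_i)}\varphi(x_i+a_i)\propto(-1)^{a_ix_*}(H\varphi)(x_*+y_*+b_i).$$
So the new output has keys $a_*=b_i+y_*$ and $b_*=a_i$. Each gate adds $O(1)$ to the size, and the multiplicity remains at most one.

*Case 2: diagonal gates.* Write $W=(-1)^{G(x)}$, where $G$ is a sum of monomials of degree at most three on disjoint sets of variables. By (3),
$$\Psi_{m,y}(x)\propto(-1)^{b\cdot x+G(x+a)}(W\varphi)(x+a).$$
Let $I$ be the set of qubits that belong to a CCZ gate. For $i\in I$, let $i'$ and $i''$ be the other two qubits of that gate. Then
$$G(x+a)=G(x)+\sum_{i\in I}a_ix_{i'}x_{i''}+d\cdot x+G(a),$$
where each $d_j$ is zero, one key $a_i$, or a product of two such keys. Add $G(x)$ to $p$, and let $\tilde b=b+d$. We now have
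$$\Psi_{m,y}(x)\propto(-1)^{\tilde b\cdot x+\sum_{i\in I}a_ix_{i'}x_{i''}}(W\varphi)(x+a).\tag{5}$$
It remains to cancel the sum over $I$.

For each $i\in I$, form the polynomial $r_{a_i}$ of Section B.1 with $(x',x'')=(x_{i'},x_{i''})$. Add its variables $f_v,g_v$ to the pattern as new outputs in the state $|+\rangle$. Let $r=\sum_{i\in I}r_{a_i}$. This polynomial is cubic and has $O(\sigma)$ monomials. Since the original implementation is normal, each $y_j$ occurs in at most one of them.

Apply Lemma C.1 to $r$. This multiplies the output state by
$$(-1)^{r+x\cdot\Delta_x(\eta)+f\cdot\Delta_f(\eta)+g\cdot\Delta_g(\eta)}.$$
Next declare all $g_v$ and $f_v$ to be work qubits, with outcomes $\alpha_v$ and $\beta_v$ respectively. By Lemma B.1, the net effect on (5), up to a scalar depending only on outcomes, is multiplication by
$$(-1)^{x\cdot\Delta_x(\eta)+\sum_{i\in I}\left(a_ix_{i'}x_{i''}+P_ix_{i'}+Q_ix_{i''}\right)}.$$
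Here, with $v$ ranging over the inner vertices of the program $a_i$,
$$P_i=\sum_v[s,v]\big(\beta_v+\Delta_{f_v}(\eta)\big),\qquad Q_i=\sum_v\big(\alpha_v+\Delta_{g_v}(\eta)\big)[v,t].$$
The quadratic terms cancel those in (5). Thus (3) holds for $WU$ once we add $\Delta_x(\eta)$ to $\tilde b$, each $P_i$ to $\tilde b_{i'}$, and each $Q_i$ to $\tilde b_{i''}$.

A program for $P_i$ consists of one copy of $a_i$ and a new sink, with each inner vertex $v$ joined to that sink by a program for $\beta_v+\Delta_{f_v}(\eta)$. A program for $Q_i$ is built in the same way with a new source.

Each old key is therefore used at most five times: as itself, in two entries of $d$, in $P_i$ and in $Q_i$. Each $\alpha_v$, each $\beta_v$ and each polynomial of the splitting is used at most once in the new keys. By (S2), these keys have total size $O(\sigma)$ and multiplicity $O(1)$. By Lemma C.1, the pattern has size $O(\sigma)$ and degree at most six. $\square$

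### C.3 Completing the argument

*Proof of Theorem 3.* The identity has a normal implementation of size $O(N)$, with no measured qubits and all keys zero. Applying Lemma C.4 to each layer gives a normal implementation of $U$ of size $N2^{O(D)}$. Every step is explicit and takes time polynomial in the size.

It remains to make the diagonal gates disjoint. For each monomial of $p$, copy its variables by CNOTs onto fresh $|0\rangle$ qubits, apply the monomial to the copies instead, and declare the copies to be work qubits. The effect has the form (4), where $\Delta_\xi(\eta)$ is now the sum of the outcomes of the copies of $\xi$. So it is absorbed by the same change of keys. Monomials of degree at most two are Clifford gates and join step 2. The others form one layer of disjoint CCZ gates.

By (3), every Kraus operator of the procedure is a scalar multiple of $Z^bX^aU$. The strings $a,b$ are found by evaluating the keys. $\square$

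**Remark C.5 ($S$ and $T$ gates).** We have $ZX|{+i}\rangle=i|{+i}\rangle$. So a CNOT followed by a CZ onto an ancilla $|{+i}\rangle$ applies $S$ to the control. A Toffoli followed by a CCZ likewise applies controlled-$S$. A CNOT onto an ancilla $T|+\rangle$, followed by controlled-$S$ on the same pair, applies $T$ to the control. In each case the ancilla is returned unchanged. Since Theorem 3 allows any input state, it therefore covers Clifford+$T$ circuits exactly.

## Appendix D: Arbitrary Gates

Write $Z_\theta=\mathrm{diag}(1,e^{i\theta})$ and $|\theta\rangle=Z_\theta|+\rangle$. The following lemma is proved in Appendix F.2.

**Lemma D.1.** The state $|\theta\rangle$ can be prepared to error $\delta$ from qubits $|0\rangle$ and $|{+i}\rangle$ by an efficiently constructible circuit over $\mathcal G$ of size $O(\log(1/\delta))$.

*Proof of Theorem 4.* Up to a global phase, write $U$ as $D'=O(D)$ layers of gates $H$, CZ and $Z_\theta$. Let $J$ be a parameter chosen below. For now, assume that exact states $|\theta\rangle$ are available.

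*An asynchronous network.* A *site* consists of a qubit and a classical flag that records whether the site holds data. Give each wire segment of the circuit its own site. Initially only the input sites hold data. Time proceeds in ticks. An $H$ or CZ gate fires as soon as all its input sites hold data. It then acts on the data and moves it to the output sites.

A gate $Z_\theta$ has further sites $F_1,\dots,F_J$ and $B_1,\dots,B_J$, and ancillas $|2^{j-1}\theta\rangle$ for $1\le j\le J$. Its data qubit makes one move per tick, as follows.

- From the input site it moves to $F_1$.
- At $F_j$, it controls a CNOT onto the $j$th ancilla, which is then measured. Outcome $0$ applies $Z_{2^{j-1}\theta}$, and the qubit moves to $B_j$. Outcome $1$ applies $Z_{-2^{j-1}\theta}$ up to phase, and the qubit moves to $F_{j+1}$. If $j=J$, outcome $1$ counts as a failure.
- From $B_j$ it moves to $B_{j-1}$, where $B_0$ is the output site.

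If the first outcome $0$ occurs at attempt $j$, the total angle is $2^{j-1}\theta-(2^{j-1}-1)\theta=\theta$. The gate then takes $2j+1\le3j$ ticks. So whenever all the data reaches the output sites, their state is exactly $U|0^N\rangle$.

*Running time.* Each measurement outcome is uniform, whatever the state of the data. We may therefore sample in advance the numbers of attempts $\tau_g$ for the rotation gates $g$, independently and with $\Pr[\tau_g=j]=2^{-j}$. Set $\tau_g=1$ for the other gates. In both cases $\mathbb E[(4/3)^{\tau_g}]\le2$.

Suppose that $\sum_g\tau_g\le J$ along every path from an input to an output. Then no gate fails, and the network finishes within $3J$ ticks. There are at most $N2^{D'}$ such paths, each with at most $D'$ gates. By Markov's inequality and a union bound, the supposition fails with probability at most
$$N2^{D'}\cdot2^{D'}(3/4)^J.$$
This is at most $\varepsilon/2$ for some $J=O(D+\log(N/\varepsilon))$.

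*A circuit over $\mathcal G$.* Each rule above involves $O(1)$ sites, and each site is involved in $O(1)$ rules. In each tick, we compute the conditions of the rules and the new flags onto fresh qubits with Toffoli gates. To run a rule conditionally, we use controlled swaps to move its qubits into fresh scratch qubits, run it there (including any measurement), and swap back. Each measurement is deferred by a CNOT onto a fresh qubit. A tick thus has constant depth over $\mathcal G$.

Finally, there are at most $ND'J$ ancillas $|2^{j-1}\theta\rangle$. Prepare them in parallel at the start by Lemma D.1, each to error $\varepsilon/(2ND'J)$. This adds error at most $\varepsilon/2$ and depth $O(\log(ND'J/\varepsilon))=O(D+\log(N/\varepsilon))$. $\square$

## Appendix E: The Characterization

### E.1 Noisy simulation of noiseless circuits

*Proof of Theorem 2.* Apply Theorem 4 with error $\varepsilon/2$, and apply Theorem 3 to the resulting circuit. This gives a procedure of size
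$$\mathrm{poly}(N,D,\log(1/\varepsilon))\cdot2^{O(D+\log(N/\varepsilon))}=\mathrm{poly}(N,2^D,1/\varepsilon).$$
Measure its outputs in the $Z$ basis, add the string $a$ classically, and keep the $N$ designated bits. The result is within distance $\varepsilon/2$ of the output distribution of $U$.

The quantum part of this sampler has constant depth with fanout. Its initial states have constant size and are prepared exactly by Clifford and CCZ gates, and steps 3 and 4 have constant depth.

For step 2 we use gate teleportation [16, 17]. Apply all gates of the Clifford circuit at once, on halves of fresh Bell pairs, and connect consecutive gates by Bell measurements. This implements the circuit up to a Pauli operator whose bits are efficiently computable parities of the Bell outcomes. Defer these measurements and apply the Pauli correction coherently. Fanout gates supply copies of the outcomes, and a parity gate is a fanout gate conjugated by Hadamards, so the correction has constant depth.

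Pad the circuit to $n\ge2/\varepsilon$ qubits and apply Theorem A.2. This adds error at most $\varepsilon/2$. The noisy circuit has depth $O(\log n)=O(D+\log(N/\varepsilon))$. The classical computer runs it once, decodes the output, and then evaluates the keys. $\square$

### E.2 Proof of Theorem 1

In both directions, consider an algorithm that requests at most $Q=\mathrm{poly}(n)$ samples, and put $\varepsilon=1/(100Q)$. If every request is answered to within total variation distance $\varepsilon$, a coupling shows that the acceptance probability changes by at most $1/100$. A majority vote then restores the error bound.

*$\mathsf{BPP}^{\mathsf{QNC}^1}\subseteq\mathsf{NISQ}$.* Each request has $N=\mathrm{poly}(n)$ and $D=O(\log n)$. For any fixed $\lambda\le\lambda_0$, Theorem 2 answers it in polynomial time.

*$\mathsf{NISQ}\subseteq\mathsf{BPP}^{\mathsf{QNC}^1}$.* Fix $\lambda>0$ and consider a request of depth $T$ on $N$ qubits. If $T\ge\lambda^{-1}\ln(N/\varepsilon^2)$, then by Lemma A.1 and Pinsker's inequality its output is within distance $\sqrt{N(1-\lambda)^T}\le\varepsilon$ of uniform. In this case, answer with a uniformly random string.

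Otherwise $T=O(\log n)$. The depolarizing channel applies a uniformly random Pauli operator with probability $\lambda$. Sample these operators classically, insert them into the circuit, and run the resulting noiseless circuit of depth $O(\log n)$. $\square$

## Appendix F: Deferred Proofs

### F.1 Proof of Lemma B.2

Consider a ring of qubits indexed by $\mathbb Z_{128}$. Define
$$\rho(c)=\sum_jc_jc_{j+1},\qquad A=\mathrm{diag}\big((-1)^{\rho(c)}\big),\qquad B=H^{\otimes128}AH^{\otimes128}.$$
Let $E$ apply $H$ to the even positions. Then $EAE$ is the permutation of basis states that adds to each even bit the sum of its two neighbours. Similarly, $EBE$ does this to each odd bit. Applied in this order, the two permutations act as
$$e_{2j}+e_{2j+1}\ \mapsto\ e_{2j+1}+e_{2j+2}\ \mapsto\ e_{2j+2}+e_{2j+3},$$
where $e_j$ is the $j$th unit string. So the orthonormal states $|\bar j\rangle=E|e_{2j}+e_{2j+1}\rangle$, for $j\in\mathbb Z_{64}$, satisfy $BA|\bar j\rangle=|\overline{j+1}\rangle$.

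For nonempty $T\subseteq\{1,\dots,6\}$, let $\epsilon_T=(-1)^{|T|-1}$, and let $h_T\in\{0,1\}$ be the parity of the bits $h_i$ with $i\in T$. Over the integers, $2h_T=1-\prod_{i\in T}(1-2h_i)$. Summing with signs gives
$$\sum_T\epsilon_Th_T=\tfrac12\prod_{i=1}^6\big(1-(1-2h_i)\big)=32\,h_1\cdots h_6.\tag{6}$$

Take one ring $c_T$ for each of the 63 sets $T$, so that $L=63\cdot128$. Put $q_i(c)=\sum_{T\ni i}\rho(c_T)$. Let $\phi:\mathbb Z_{64}\to\{\pm1\}$ equal $1$ on $\{0,\dots,31\}$ and $-1$ elsewhere, and define
$$\chi=64^{-63/2}\sum_{(j_T)}\phi\Big(\sum_T\epsilon_Tj_T\Big)\bigotimes_T|\bar j_T\rangle.$$

Let $A_h=\bigotimes_TA^{h_T}=\mathrm{diag}((-1)^{h\cdot q(c)})$ and $B_h=H^{\otimes L}A_hH^{\otimes L}$. The operator $B_hA_h$ increases each $j_T$ by $h_T$. By (6) and the relation $\phi(j+32)=-\phi(j)$, it follows that $B_hA_h\chi=(-1)^{h_1\cdots h_6}\chi$. Since $B_h^2=I$, this is equivalent to
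$$H^{\otimes L}A_h\chi=(-1)^{h_1\cdots h_6}A_h\hat\chi,$$
which is the claimed identity.

To prepare $\chi$, start from the uniform superposition of the binary encodings of $(j_T)$ and apply the sign $\phi$. Reversibly replace each $j_T$ by the string $e_{2j_T}+e_{2j_T+1}$, and apply $E$ to each ring. All these steps are exact over $\mathcal G$, with ancillas returned to $|0\rangle$. $\square$

### F.2 Proof of Lemma D.1

The disc of radius $1/2$ lies in the convex hull of $\{\pm1,\pm i\}$. So for each $z\in\{0,1\}$ there is a function $\kappa_z:\{0,\dots,2^k-1\}\to\mathbb Z_4$, constant on each of four intervals, such that
$$\zeta_z:=2^{-k}\sum_ui^{\kappa_z(u)}=\tfrac12e^{i\theta z}+O(2^{-k}).$$

On a qubit $z$ and a $k$-qubit register $u$, let $W=H^{\otimes k}\,\mathrm{diag}(i^{\kappa_z(u)})\,H^{\otimes k}$, with the Hadamards acting on $u$. Let $F=I-2|0^k\rangle\langle0^k|$. Both have circuits of size $O(k)$, using reversible comparisons with constants and the $S$ gates of Remark C.5.

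For fixed $z$ we have $\langle0^k|W|0^k\rangle=\zeta_z$. Expanding the two reflections gives
$$\langle0^k|WFW^\dagger FW|0^k\rangle=\zeta_z\big(4|\zeta_z|^2-3\big)=-e^{i\theta z}+O(2^{-k}).$$
So $WFW^\dagger FW$ maps $|+\rangle|0^k\rangle$ to within distance $O(2^{-k/2})$ of $-|\theta\rangle|0^k\rangle$. Take $k=O(\log(1/\delta))$. $\square$
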